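# Stepsizes Alone Make the Primal-Dual Method Optimal for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Rybin and Luo showed that a stepsize rule designed for a fixed iteration budget accelerates the primal-dual method for linear programming (LP). Their $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ guarantee requires removing the constraint $x\ge0$, which turns the LP into a linear system. We prove the accelerated rate with the constraint in place. We give an explicit, predetermined sequence of primal and dual stepsizes, some of them negative, under which projected gradient descent-ascent solves every solvable LP in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is a Hoffman-type condition number. The guarantee is for the last iterate, and no momentum, average or restart point is stored. The rate matches the lower bound for first-order methods that do have such memory. A second rule gives an $\mathcal O(1/T)$ last-iterate KKT residual without any Hoffman constant, and also covers second-order cone and semidefinite programs. The proof rests on two facts. A backward step that follows a forward step never triggers the projection. A slowly changing stepsize ratio moves the error between the primal and dual variables, however the active set changes.

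## 1 Introduction

When the number of iterations $T$ is fixed in advance, the hyperparameters of an algorithm can be chosen for the $T$-th iterate alone. Zhang, Rybin and Luo [19] call this *finite horizon optimization*. Their main example is the primal-dual method for LP, that is, projected gradient descent-ascent on the augmented Lagrangian. They report substantial speed-ups from changing only its stepsizes.

Their theory does not cover the projection. They model it as a rare random event, and prove acceleration only when there are no inequality constraints. The difficulty is real: even two Chebyshev steps can fail to contract once a projection is inserted [4]. The known optimal first-order methods for LP change the algorithm, by storing an average or an anchor and restarting from it [3, 10].

We show that this extra memory is unnecessary. It suffices to let the primal and dual stepsizes differ and take either sign. Our contributions are as follows.

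- **The optimal linear rate.** We give a stepsize rule with complexity $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ on every solvable LP (Theorem 1). It needs no nondegeneracy, no uniqueness of solutions, and no assumption on how often the projection acts. The order is optimal among first-order methods (Proposition 1).
- **The optimal order for short horizons.** Hoffman constants are often much larger than $T$. A second rule gives KKT residual $\mathcal O(1/T)$ independently of them, for linear, second-order cone and semidefinite programs (Theorem 2).
- **No dependence on the conditioning of $A$ in big-$M$ form.** If the problem is written with the usual artificial variables, the smallest singular value of $A$ disappears from both bounds (Corollary 1).

These are complexity results in exact arithmetic. The absolute constants are large and unoptimized, and we report no experiments.

### 1.1 Notations

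We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle u,v\rangle_Q=u^\top Qv$, and $\|u\|_Q^2=\langle u,u\rangle_Q$. For a closed convex cone $\mathcal K$, the projection onto it is $\Pi$, its dual cone is $\mathcal K^*$, and its normal cone at $x$ is $\mathcal N_{\mathcal K}(x)$. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

### 1.2 Finite Horizon Optimization with Projection

**Goal.** We want stepsizes that depend only on $T$ and on condition bounds, and that minimize the worst-case error of the $T$-th iterate over all LPs obeying those bounds.

**Challenges.** There are two.

- **First: the projection acts on long steps.** Stepsize acceleration relies on cancellation among long steps. A change of active set changes the update matrix and destroys this cancellation.
- **Second: stable steps barely contract volume.** On a scalar constraint with coefficient $\mu$, a stable primal-dual step has determinant $1-\mathcal O(\mu^2/L^2)$, where $L$ bounds $\|A\|$. This holds for every ratio of the two stepsizes. Stable steps can therefore shrink the primal error quickly only by enlarging the dual error.

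We use the second effect to move the error into the dual variable. We then remove it there by long steps on which the projection provably has no effect.

## 2 Main Methods

### 2.1 LP Formulation and Algorithms

We consider

$$\min_x\ c^\top x\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K, \tag{1}$$

where $\mathcal K$ is a closed convex cone with $\mathcal K^*\subseteq\mathcal K$. Standard-form LP has $\mathcal K=\mathbb R^n_+$. Products of orthants, second-order cones, semidefinite cones and free variables are also allowed. As in [19], $A$ has full row rank and its singular values lie in $[\mu,L]$.

Write $z=(x,y)$, $r=Ax-b$ and $s=c+A^\top y$, with indices inherited from $x$ and $y$. The primal-dual method starts from $x^0\in\mathcal K$ and runs

$$x^{t+1}=\Pi\big(x^t-\eta_t(s^t+\beta A^\top r^t)\big),\qquad y^{t+1}=y^t+\theta_t\,r^t. \tag{2}$$

The coefficient $\beta\ge0$ is arbitrary and fixed. The paper [19] takes $\eta_t=\theta_t$. We allow any real pairs $(\eta_t,\theta_t)$.

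Define the monotone operator and the KKT residual

$$\mathcal T(z)=\big(s+\mathcal N_{\mathcal K}(x),\,-r\big),\qquad \operatorname{res}(z)=\operatorname{dist}(0,\mathcal T(z)).$$

The residual bounds primal and dual infeasibility, and the duality gap satisfies $|c^\top x+b^\top y|\le\|z\|\operatorname{res}(z)$. We assume that the solution set $\mathcal Z^*=\mathcal T^{-1}(0)=\mathcal X^*\times\mathcal Y^*$ is nonempty.

Let $G=AA^\top$, and let $y^\circ=-G^{-1}Ac$ be the least-squares multiplier. Fix $z^*\in\mathcal Z^*$ and $R>0$ with

$$R\ge\max\{\|z^0\|,\ \|z^*\|,\ \|y^\circ\|\}. \tag{3}$$

The last term vanishes under the normalization $Ac=0$, used for example in [14].

For every LP, Hoffman's theorem [7] gives an $\alpha>0$ such that

$$\alpha\operatorname{dist}(z,\mathcal Z^*)\le\|r\|+\operatorname{dist}(s,\mathcal K^*)+\frac{(c^\top x+b^\top y)^+}{R}\qquad\text{whenever }x\in\mathcal K. \tag{4}$$

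This is the error bound behind the analysis of the restarted primal-dual hybrid gradient method (PDHG) [3]. The condition number is any

$$\kappa\ge L^2/\min\{\alpha,\mu\}^2 .$$

When $\mathcal K=\mathbb R^n$ one may take $\alpha=\mu$. Then $L^2/\mu^2$ has the same order as the condition number in [19] at their choice $\beta=4/\mu$.

**Two reductions.** We design the stepsizes for $L=1$ and $\beta=0$. For general $L$, divide $A,b,c$ by $L$, which amounts to dividing all stepsizes by $L$. For general $\beta$, then replace each pair $(\eta,\theta)$ by the two pairs $(0,-\beta),(\eta,\theta+\beta)$. These two iterations reproduce one iteration with $\beta=0$.

### 2.2 The Stepsize Rules

Both rules are concatenations of two short blocks of pairs $(\eta,\theta)$. For $\omega,\tau,h>0$, define

$$\mathsf S(\omega):\quad(0,\omega),\ \Big(\frac1{2\omega},-\omega\Big),\ (0,\omega),$$

$$\mathsf E(\tau,h):\quad(\tau,0),\ (-\tau,0),\ \Big(\tau,-\frac h\tau\Big),\ \Big(0,\frac h\tau\Big).$$

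Let $P=2I-A^\top A$, so that $I\preceq P\preceq2I$.

**Lemma 1 (The two blocks).** *Let $x\in\mathcal K$, and let $(x^+,y^+)$ be the output of a block started at $(x,y)$.*

*(i) For $\mathsf S(\omega)$, there is $w\in\mathcal K^*$ with $\langle w,x^+\rangle=0$ such that*

$$\omega P(x^+-x)=w-s^+,\qquad y^+-y=\omega r^+. \tag{5}$$

*(ii) For $\mathsf E(\tau,h)$,*

$$x^+=\Pi(x-\tau s),\qquad y^+-y^\circ=(I-hG)(y-y^\circ). \tag{6}$$

Here $r^+$ and $s^+$ are $r$ and $s$ evaluated at the output.

The block $\mathsf S$ is the classical linearized augmented Lagrangian step. The important feature of $\mathsf E$ is that its dual update is linear and involves the whole matrix $A$, whichever constraints are active. When $\tau$ is small, the block barely affects the primal error. Young's Chebyshev stepsizes [17] can therefore be applied to $y$.

> **Algorithm 1: Stepsize rule for linear convergence**
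>
> Input $T$ and $\kappa$. Set $\gamma=2^{-31}/\sqrt\kappa$ and $q=1-\gamma$. Let $N$ be the least integer with $q^N\le2^{-24}$. Let $N'=\lceil10\sqrt\kappa\rceil$ and
> $$h_i=\Big(\tfrac{1+1/\kappa}2+\tfrac{1-1/\kappa}2\cos\tfrac{(2i-1)\pi}{2N'}\Big)^{-1},\qquad i=1,\dots,N'.$$
>
> 1. For $j=0,\dots,J-1$:
>    - (a) append $\mathsf S(2^jq^{-k})$ for $k=1,\dots,N$;
>    - (b) append $\mathsf E(2^{-27-j}/N',\,h_i)$ for $i=1,\dots,N'$.
> 2. Append $\mathsf S(2^Jq^k)$ for $k=1,2,\dots$ as long as $2^Jq^k\ge1$.
>
> Take the largest $J\ge0$ for which the schedule fits in $T$ iterations, and pad it with $(0,0)$.

Part 1(a) shrinks the primal error and enlarges the dual error. Part 1(b) returns $y$ to a bounded neighborhood of $y^\circ$. After $J$ rounds, $x$ is very accurate. Part 2 runs the exchange in reverse, giving up some primal accuracy to obtain an accurate $y$.

The second rule mixes the two blocks at every step.

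> **Algorithm 2: Stepsize rule for short horizons**
>
> Input $T\ge20$ and $L/\mu$. Set $a=\lceil64L^2/\mu^2\rceil$ and $N=\lfloor(T-6)/14\rfloor$.
>
> Start with $\mathsf S(1)$. For $k=a,\dots,a+N-1$, append $\mathsf E(N^{-2},a/k)$ and then $\mathsf S(1)$. Pad with $(0,0)$.

Neither rule depends on $b$, $c$, $R$ or the dimension.

## 3 Theoretical Guarantee for the Stepsize Rules

We first record the benchmark. Call a method *first-order* if it forms its vectors from $b,c,z^0$ by linear combinations, projections onto the orthant, and products with $A$ and $A^\top$. This includes (2) with any stepsizes, as well as momentum, averaging and restarts. The following is a version of the classical chain lower bound; see [3, 11].

**Proposition 1 (Lower bound for first-order methods).** *For every $\kappa\ge25$ and $T\ge1$, there is a standard-form LP with condition number at most $\kappa$ such that every first-order method started at $z^0=0$ and using $T$ products with $A$ has*

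$$\operatorname{dist}(z^T,\mathcal Z^*)\ge\tfrac12R\,e^{-5(T+1)/\sqrt\kappa}.$$

*For $\kappa=25(T+1)^2$, it also has $\operatorname{res}(z^T)\ge LR/(20(T+1))$.*

Our main result attains the first bound, up to constants, by stepsizes alone.

**Theorem 1 (Optimal linear rate).** *Consider any solvable LP, or more generally any problem (1) satisfying (4). For every $\beta\ge0$ and every $T$, method (2) with the stepsizes of Algorithm 1 satisfies*

$$\operatorname{dist}(z^T,\mathcal Z^*)\le11R\,e^{-c_0T/\sqrt\kappa}.$$

Thus the finite horizon complexity of reaching distance $\epsilon R$ is $\Theta(\sqrt\kappa\log(1/\epsilon))$ for large $\kappa$ and small $\epsilon$. At such a horizon, the normalized stepsizes are bounded by a polynomial in $\kappa/\epsilon$.

The error is measured against the radius $R$, and not against the initial distance. This is because the rule discards the dual iterate in every round and recovers it only at the end.

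**Theorem 2 (Rate without a Hoffman constant).** *Consider any problem (1) with $\mathcal Z^*\ne\emptyset$. For every $\beta\ge0$ and $T\ge20$, method (2) with the stepsizes of Algorithm 2 satisfies*

$$\operatorname{res}(z^T)\le C\Big(\frac L\mu\Big)^3\frac{LR}T,\qquad\|z^T\|\le C\Big(\frac L\mu\Big)^3R.$$

Both theorems apply to the problem as given. The quantities $\mu$ and $y^\circ$ can be removed by adding nonnegative artificial variables, initialized at zero:

$$\tilde A=[\,A,\ LI,\ -LI\,],\qquad\tilde c=\Big(c,\ \Lambda\mathbf 1-\frac{Ac}{2L},\ \Lambda\mathbf 1+\frac{Ac}{2L}\Big). \tag{7}$$

**Corollary 1 (Big-$M$ form).** *Let $\|A\|\le L$, with no assumption on the rank. Let $R\ge\max\{\|z^0\|,\|z^*\|\}$ and $\Lambda\ge\|Ac\|/(2L)+CLR$. Run (2) on (7), using the singular value bounds $[L,\sqrt3L]$. Then the artificial variables vanish at time $T$, and the following hold for the original problem.*

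*(i) Under (4), Algorithm 1 with $\kappa=3L^2/\min\{\alpha,L\}^2$ reaches distance $\epsilon R$ in $\mathcal O((1+L/\alpha)\log(2/\epsilon))$ iterations, for $0<\epsilon\le1$.*

*(ii) Algorithm 2 gives $\operatorname{res}(z^T)\le CLR/T$.*

Part (i) is the order of complexity of restarted PDHG [3]. Part (ii) matches the second bound in Proposition 1.

## 4 Proof of Main Results

### 4.1 Proof of Proposition 1

By scaling, take $L=5$, and set $\delta=5/\sqrt\kappa\le1$. Let $B$ be the lower bidiagonal matrix of order $2(T+1)$ with diagonal $1+\delta$ and subdiagonal $-1$. Its singular values lie in $[\delta,3]$. Take $A=[B,-B]$, $b=e_1$ and $c=0$.

The vector $\xi=B^{-1}e_1$ has entries $(1+\delta)^{-i}$. Write $x=(x',x'')$. Then $\mathcal X^*=\{x\ge0:x'-x''=\xi\}$ and $\mathcal Y^*=\{0\}$, and we take $R=\|\xi\|$. We have

$$\operatorname{dist}(x,\mathcal X^*)\le\|x'-x''-\xi\|\le\frac{\|r\|}\delta,\qquad\|y\|\le\frac{\|B^\top y\|}\delta=\frac{\operatorname{dist}(s,\mathcal K^*)}\delta.$$

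So (4) holds with $\alpha=\delta$, and the condition number is at most $\kappa$.

A product with $A$ increases the largest index of a nonzero entry by at most one. The other operations do not increase it. Hence the output $x'-x''$ is supported on the first $T+1$ indices, and

$$\|x'-x''-\xi\|\ge(1+\delta)^{-(T+1)}R/\sqrt2.$$

Both claims now follow from $\operatorname{dist}(x,\mathcal X^*)\ge\|x'-x''-\xi\|/\sqrt2$ and $\|r\|\ge\delta\|x'-x''-\xi\|$. ∎

### 4.2 Proof of Theorem 1

We have $L=1$, $\alpha\ge1/\sqrt\kappa$ and $I/\kappa\preceq G\preceq I$. The proof has four steps.

- **Step 1.** We state a contraction lemma that treats the two variables symmetrically.
- **Step 2.** We apply it to part 1(a).
- **Step 3.** We show that part 1(b) removes the dual growth.
- **Step 4.** We apply the lemma to part 2, with the roles exchanged.

**Step 1.** In the lemma, $p$ is the variable being improved, $\rho$ is its infeasibility, and $g$ is its complementarity error. The vector $u$ is the rescaled error of the other variable. The proof is in Section 4.4.

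**Lemma 2 (Error exchange).** *Let $\mathcal W$ be a convex set of triples $(p,\rho,g)$, where $p$ and $\rho$ lie in Euclidean spaces and $g\ge0$. Let $\mathcal S$ be a nonempty closed convex set with $\mathcal S\times\{0\}\times\{0\}\subseteq\mathcal W$, and suppose*

$$\operatorname{dist}(p,\mathcal S)\le H(\|\rho\|+g/R)\quad\text{on }\mathcal W. \tag{8}$$

*Let $0<\gamma\le1/3$, $q=1-\gamma$ and $\lambda_k=\lambda_0q^k>0$. Suppose that, for $k=1,\dots,N$, we have $(p_k,\rho_k,g_k)\in\mathcal W$, $u_k=qu_{k-1}+\rho_k$, and*

$$\langle p_k-p_{k-1},p_k-p\rangle\le\lambda_k(g-g_k)+\langle u_k,\rho-\rho_k\rangle\quad\text{for all }(p,\rho,g)\in\mathcal W. \tag{9}$$

*(i) For every $p\in\mathcal S$, the sequence $\|p_k-p\|^2+\|u_k\|^2$ is nonincreasing.*

*(ii) If $\operatorname{dist}(p_0,\mathcal S)\le\delta$, $\|u_0\|\le\delta$ and $\gamma H\max\{1,\delta/(\lambda_NR)\}\le1/5$, then*

$$\operatorname{dist}(p_N,\mathcal S)^2+\|u_N\|^2\le7\delta^2q^{N/3}.$$

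**Step 2.** We prove by induction that, after $j$ rounds,

$$\operatorname{dist}(x,\mathcal X^*)\le2^{1-j}R,\qquad\|y-y^*\|\le3R. \tag{10}$$

This holds for $j=0$ by (3). Assume it for $j$, and let $(x_k,y_k)$ be the state after $k$ blocks of part 1(a). Give the primal space the inner product $\langle\cdot,\cdot\rangle_P$, and set

$$\mathcal W=\{(x,\,Ax-b,\,\langle s^*,x\rangle):x\in\mathcal K\},\quad\mathcal S=\mathcal X^*,\quad\lambda_k=2^{-j}q^k,\quad u_k=\lambda_k(y_k-y^*).$$

The $k$-th block has $\omega=1/\lambda_k$, so (5) gives $u_k=qu_{k-1}+r_k$. For $x\in\mathcal K$, it also gives

$$\langle x_k-x_{k-1},x_k-x\rangle_P=\lambda_k\langle w_k-s_k,x_k-x\rangle\le\lambda_k\langle s_k,x-x_k\rangle.$$

Substituting $s_k=s^*+A^\top(y_k-y^*)$ yields (9).

Next apply (4) at $(x,y^*)$. Since $c^\top x+b^\top y^*=\langle s^*,x\rangle-\langle y^*,r\rangle$, its right side is at most $2\|r\|+\langle s^*,x\rangle/R$. As $P\preceq2I$, (8) holds with $H=3\sqrt\kappa$.

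Take $\delta=3\cdot2^{-j}R$. The initial conditions of Lemma 2(ii) follow from (10). Since $q^N\ge2^{-25}$, the remaining condition follows from $2^{-31}\cdot3\cdot3\cdot2^{25}<1/5$. We obtain

$$\max\{\operatorname{dist}(x_N,\mathcal X^*),\ \|u_N\|\}\le\sqrt7\,\delta/16\le2^{-j-1}R. \tag{11}$$

In particular, $\|y_N-y^*\|\le2^{24}R$ and $\|y_N-y^\circ\|\le2^{25}R$.

**Step 3.** Let $f_i(\nu)=\prod_{l\le i}(1-h_l\nu)$. By (6), the first $i$ blocks of part 1(b) multiply $y-y^\circ$ by $f_i(G)$. The standard Chebyshev estimate [17] is

$$\max_{\nu\in[1/\kappa,1]}|f_{N'}(\nu)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{N'}\le2e^{-20}<2^{-25}.$$

The round therefore ends with $\|y-y^\circ\|\le R$, so $\|y-y^*\|\le3R$.

We also need the intermediate values. The $h_i$ are nondecreasing, so for fixed $\nu$ the factors $|1-h_i\nu|$ are first at most one and afterwards at least one. Hence

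$$|f_i(\nu)|\le\max\{1,|f_{N'}(\nu)|\}=1\qquad\text{on }[1/\kappa,1].$$

It follows that $\|y-y^*\|\le2^{26}R$ throughout part 1(b).

Every $\hat x\in\mathcal X^*$ satisfies $\hat x=\Pi(\hat x-\tau s^*)$. Thus each block obeys

$$\|x^+-\hat x\|\le\|x-\hat x\|+\tau\|y-y^*\|.$$

The total increase is at most $N'\tau\,2^{26}R=2^{-j-1}R$. Together with (11), this proves (10) for $j+1$.

Finally, we bound the movement of $x$. Let $\hat x$ be the solution nearest to $x$ at the start of the round. By Lemma 2(i) and the last estimate, the round ends within $\sqrt2\,\delta+2^{-j-1}R$ of $\hat x$. So the round moves $x$ by at most $7\cdot2^{-j}R$. After all rounds, $\|x\|\le15R$.

**Step 4.** Let $(x_k,y_k)$ now be the state after $k$ blocks of part 2. Let $\hat x\in\mathcal X^*$ be nearest to $x_0$, so that $\|\hat x\|\le17R$. Set

$$\mathcal W=\big\{\big(y,\ P^{-1/2}(w-c-A^\top y),\ \langle\hat x,w\rangle\big):y\text{ arbitrary},\ w\in\mathcal K^*\big\},\qquad\mathcal S=\mathcal Y^*,$$

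$$\lambda_k=2^Jq^k,\qquad u_k=\lambda_kP^{1/2}(x_k-\hat x).$$

The $k$-th triple is defined by $y_k$ and the vector $w_k$ from (5). This time $\omega=\lambda_k$, so (5) gives $u_k=qu_{k-1}+\rho_k$. Moreover,

$$\begin{aligned}\langle y_k-y_{k-1},y_k-y\rangle&=\lambda_k\langle x_k-\hat x,\,s_k-s\rangle\\&=\lambda_k\langle x_k-\hat x,\,w_k-w\rangle+\langle u_k,\rho-\rho_k\rangle.\end{aligned}$$

Since $\langle x_k,w_k\rangle=0\le\langle x_k,w\rangle$, this gives (9).

Apply (4) at $(\hat x,y)$. We have $\operatorname{dist}(s,\mathcal K^*)\le\|s-w\|\le\sqrt2\|\rho\|$ and

$$c^\top\hat x+b^\top y=\langle s,\hat x\rangle\le g+17R\|s-w\|.$$

So (8) holds with $H=26\sqrt\kappa$.

By (10), we may take $\delta=3R$. The number $N''$ of blocks satisfies $\lambda_{N''}\ge1$ and $q^{N''}\le2^{1-J}$. Lemma 2(ii) therefore applies, and $\|x_{N''}-\hat x\|\le\|u_{N''}\|$. Hence

$$\operatorname{dist}(z^T,\mathcal Z^*)^2\le63R^2\,2^{(1-J)/3}\le81R^2\,2^{-J/3}.$$

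The schedule has at most $C\sqrt\kappa\,J$ iterations, so the maximal $J$ is at least $T/(C\sqrt\kappa)-1$. This proves the theorem. ∎

### 4.3 Proof of Lemma 1

We use Moreau's decomposition: $\Pi(v)-v$ lies in $\mathcal K^*$ and is orthogonal to $\Pi(v)$.

(i) The first iteration replaces $y$ by $y+\omega r$. The second restores $y$ and produces

$$x^+=\Pi\Big(x-\frac1{2\omega}\big(c+A^\top(y+\omega r)\big)\Big).$$

The third gives $y^+=y+\omega r^+$. The vector $w=2\omega(x^+-x)+c+A^\top(y+\omega r)$ lies in $\mathcal K^*$ and is orthogonal to $x^+$. Since $y+\omega r=y^+-\omega A(x^+-x)$, it equals $\omega P(x^+-x)+s^+$.

(ii) The first three primal updates all use the same $s$. The first gives $x^+=\Pi(x-\tau s)$. By Moreau's decomposition,

$$x^++\tau s\in x+\mathcal K^*\subseteq\mathcal K.$$

So the second update reaches $x^++\tau s$ without any projection, and the third returns to $x^+$. The two dual updates add

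$$-\frac h\tau(r^++\tau As)+\frac h\tau r^+=-hAs=-hG(y-y^\circ).\qquad∎$$

### 4.4 Proof of Lemma 2

Write $U_k=\|u_k\|^2$. Inequality (9) implies

$$\|p_k-p\|^2-\|p_{k-1}-p\|^2\le2\lambda_k(g-g_k)+2\langle u_k,\rho-\rho_k\rangle. \tag{12}$$

For (i), use the triple $(p,0,0)$ and the bound $2\langle u_k,u_k-qu_{k-1}\rangle\ge U_k-U_{k-1}$.

For (ii), we compare $p_k$ with a moving average, which is used only in the analysis. Let $\bar p_0$ be the projection of $p_0$ onto $\mathcal S$, and let $\bar\rho_0=0$ and $\bar g_0=0$. Define

$$(\bar p_k,\bar\rho_k,\bar g_k)=q(\bar p_{k-1},\bar\rho_{k-1},\bar g_{k-1})+\gamma(p_k,\rho_k,g_k)\in\mathcal W.$$

Then $\bar\rho_k=\gamma(u_k-q^ku_0)$. Put

$$D_k=\operatorname{dist}(p_k,\mathcal S),\qquad d_k=\|p_k-\bar p_k\|=q\|p_k-\bar p_{k-1}\|,\qquad\Gamma_k=\lambda_k\bar g_k/\gamma.$$

Apply (12) twice: to the projection of $p_{k-1}$ onto $\mathcal S$, and to the averaged triple at time $k-1$. Add the results and drop one term $-2\lambda_kg_k\le0$. This gives

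$$D_k^2+\frac{d_k^2}{q^2}\le D_{k-1}^2+d_{k-1}^2+2\lambda_k(\bar g_{k-1}-g_k)+2\langle u_k,\bar\rho_{k-1}-2\rho_k\rangle.$$

We have $q^{-2}\ge1+2\gamma$ and $\lambda_k(\bar g_{k-1}-g_k)=q\Gamma_{k-1}-\Gamma_k$. Also,

$$\bar\rho_{k-1}-2\rho_k=-2u_k+(2-\gamma)u_{k-1}-\gamma q^{k-1}u_0.$$

By Young's inequality,

$$2\langle u_k,\bar\rho_{k-1}-2\rho_k\rangle\le(2-\gamma)(U_{k-1}-U_k)-\tfrac32\gamma U_k+2\gamma q^{2k-2}\delta^2.$$

Define

$$\Phi_k=D_k^2+d_k^2+(2-\gamma)U_k+2q\Gamma_k,\qquad E_k=2d_k^2+\tfrac32U_k+2\Gamma_k.$$

The preceding estimates combine into

$$\Phi_k+\gamma E_k\le\Phi_{k-1}+2\gamma q^{2k-2}\delta^2. \tag{13}$$

Since $\Phi_0\le4\delta^2$, summation gives $\Phi_k+\gamma E_k\le6\delta^2$. In particular, $\Gamma_k\le3\delta^2$.

Now apply (8) to the averaged triple and use the assumption on $\gamma H$:

$$\operatorname{dist}(\bar p_k,\mathcal S)\le\gamma H\Big(\|u_k\|+q^k\delta+\frac{\Gamma_k}{\lambda_kR}\Big)\le\frac15\Big(\|u_k\|+q^k\delta+\sqrt{3\Gamma_k}\Big).$$

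It follows that

$$D_k^2\le2d_k^2+2\operatorname{dist}(\bar p_k,\mathcal S)^2\le2d_k^2+U_k+\Gamma_k+q^{2k}\delta^2.$$

Hence $\Phi_k\le2E_k+q^{2k}\delta^2$, and (13) becomes

$$(1+\gamma/2)\Phi_k\le\Phi_{k-1}+3\gamma q^{2k-2}\delta^2.$$

Multiply by $(1+\gamma/2)^{k-1}$ and sum. Since $(1+\gamma/2)q^2\le q$, we get $(1+\gamma/2)^N\Phi_N\le7\delta^2$. Finally, $(1+\gamma/2)^3q\ge1$ for $\gamma\le1/3$, and $\Phi_N\ge D_N^2+U_N$. ∎

### 4.5 Proof of Theorem 2

Replace $y$ by $y-y^\circ$ and $c$ by $c+A^\top y^\circ$. This leaves the iteration unchanged, at most doubles $R$, and makes $y^\circ=0$.

Let $M=\operatorname{diag}(P,I)$. By (5), the block $\mathsf S(1)$ satisfies $M(z-z^+)\in\mathcal T(z^+)$. It is therefore nonexpansive in $\|\cdot\|_M$, it fixes $z^*$, and

$$\operatorname{res}(z^+)\le\sqrt2\,\|z-z^+\|_M. \tag{14}$$

Let $z_a$ be the output of the first block. Then $\|z_a\|+\operatorname{res}(z_a)\le CR$. We first ignore the small primal move in $\mathsf E$, and study

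$$\tilde z_k=\Big(x_k,\ y_k-\frac akGy_k\Big),\qquad z_{k+1}=\mathsf S(1)\tilde z_k\qquad(k\ge a).$$

Write $\Delta_k=(\Delta x_k,\Delta y_k)=z_{k+1}-z_k$, $V_k=\|\Delta_k\|_M^2$ and $Y_k=\|y_k\|_G^2$. Then

$$-M\Delta_k-\Big(0,\frac akGy_k\Big)\in\mathcal T(z_{k+1}),\qquad2\langle y_k,\Delta y_k\rangle_G\le Y_{k+1}-Y_k. \tag{15}$$

**Step 1: the increments.** For $k>a$, monotonicity of $\mathcal T$ at $z_k$ and $z_{k+1}$ gives

$$\langle\Delta_k-\Delta_{k-1},\Delta_k\rangle_M+\frac a{k-1}\langle\Delta y_{k-1},\Delta y_k\rangle_G\le\frac a{k(k-1)}\langle y_k,\Delta y_k\rangle_G.$$

Twice the first term equals $V_k-V_{k-1}+\|\Delta_k-\Delta_{k-1}\|_M^2$. Since $\frac a{k-1}G\preceq I$, twice the second is at least

$$\frac a{k-1}\|\Delta y_k\|_G^2-\|\Delta y_k-\Delta y_{k-1}\|^2.$$

Put $W_k^2=k(k-1)V_{k-1}$ and $\mathcal A_k=W_k^2-aY_k$. Multiplying by $2k(k-1)$ and using (15), we obtain

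$$\mathcal A_{k+1}-\mathcal A_k\le2kV_k-ak\mu^2\|\Delta y_k\|^2. \tag{16}$$

**Step 2: the Lagrangian.** Let $\ell_k=\langle s_k,x_k-x^*\rangle$ and $X_k=\|x_k-x^*\|_P^2$. By (5),

$$\langle\Delta x_k,x_{k+1}-x\rangle_P\le\langle s_{k+1},x-x_{k+1}\rangle\qquad\text{for }x\in\mathcal K.$$

Taking $x=x^*$ gives $X_{k+1}-X_k\le-2\ell_{k+1}$. Taking $x=x_k$ gives $\langle s_{k+1},\Delta x_k\rangle\le-\|\Delta x_k\|_P^2$. Since $r_k=\Delta y_k+\frac akGy_k-A\Delta x_k$, we get

$$\begin{aligned}\ell_{k+1}-\ell_k&=\langle s_{k+1},\Delta x_k\rangle+\langle\Delta y_k,r_k\rangle\\&\le-\tfrac12\|\Delta x_k\|_P^2+\tfrac32\|\Delta y_k\|^2+\frac a{2k}(Y_{k+1}-Y_k).\end{aligned}$$

Therefore $\mathcal B_k=X_k+2k\ell_k-aY_k$ satisfies

$$\mathcal B_{k+1}-\mathcal B_k\le k\big(3\|\Delta y_k\|^2-\|\Delta x_k\|_P^2\big). \tag{17}$$

**Step 3: a potential.** Let $\Psi_k=\mathcal A_k+2\mathcal B_k$ for $k>a$. By (16) and (17),

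$$\Psi_{k+1}-\Psi_k\le k(8-a\mu^2)\|\Delta y_k\|^2\le0.$$

Also, $\Psi_{a+1}\le Ca^2R^2$, because $V_a\le CR^2$ and $X_{a+1}+2\ell_{a+1}\le X_a\le CR^2$, while $X_{a+1}\le CR^2$ by nonexpansiveness.

To bound $\Psi_k$ from below, put $v=y_k-y^*$ and $\chi=k/(k-1)\in[1,2]$. We have $\ell_k\ge\langle v,r_k\rangle$ and

$$r_k=\frac a{k-1}Gy_k+\Big(I-\frac a{k-1}G\Big)\Delta y_{k-1}.$$

Hence $k\ell_k\ge\chi a\langle v,y_k\rangle_G-\sqrt2\,W_k\|v\|$. We use two elementary inequalities, the second relying on $a\mu^2\ge64$:

$$4\chi\langle v,v+y^*\rangle_G-3\|v+y^*\|_G^2\ge\tfrac12\|v\|_G^2-5\|y^*\|_G^2,$$

$$4\sqrt2\,W_k\|v\|\le\tfrac12W_k^2+\tfrac a4\|v\|_G^2.$$

They give

$$\Psi_k\ge\tfrac12W_k^2+2X_k+\tfrac a4\|v\|_G^2-5a\|y^*\|^2.$$

Thus $W_k\le CaR$, $\|y_k\|_G\le C\sqrt a\,R$ and $\|z_k\|\le CaR$. For all $k\ge a$, it follows that

$$\|\tilde z_k-z_{k+1}\|_M\le\sqrt{V_k}+\frac ak\|Gy_k\|\le\frac{Ca^{3/2}R}k. \tag{18}$$

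**Step 4: the actual iterates.** Mark the actual iterates with primes, and let $\varepsilon_k=\|\tilde z'_k-\tilde z_k\|_M$, with $\varepsilon_{a-1}=0$.

For $\nu\in\mathcal N_{\mathcal K}(x)$ we have $x=\Pi(x+\tau\nu)$. Hence $\|\Pi(x-\tau s)-x\|\le\tau\operatorname{res}(z)$. Both $\mathsf S(1)$ and $I-\frac akG$ are nonexpansive, so (14) and (18) give

$$\varepsilon_k\le\varepsilon_{k-1}+\sqrt2\,\tau\operatorname{res}(z'_k),\qquad\operatorname{res}(z'_{k+1})\le\sqrt2\Big(\frac{Ca^{3/2}R}k+2\varepsilon_k\Big).$$

Consequently $\varepsilon_k\le(1+4\tau)\varepsilon_{k-1}+C\tau a^{3/2}R$. With $\tau=N^{-2}$, we get $\varepsilon_k\le Ca^{3/2}R/N$ in all $N$ rounds. Therefore

$$\operatorname{res}(z'_{a+N})\le Ca^{3/2}R/N,\qquad\|z'_k\|\le Ca^{3/2}R.$$

Since $T\le CN$, undoing the normalization proves the theorem. ∎

### 4.6 Proof of Corollary 1

We have $\tilde A\tilde c=0$ and $\tilde A\tilde A^\top=AA^\top+2L^2I$.

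Suppose that the artificial variables vanish at the start of a block, and that the multiplier used in its primal steps has norm at most $CR$. By the choice of $\Lambda$, their reduced costs are nonnegative. Lemma 1 and its proof then show that they vanish at the end of the block. So the block acts on the original variables by (5) or (6), now with $y^\circ=0$ and $G=\tilde A\tilde A^\top/(3L^2)$.

The proofs of Theorems 1 and 2 use only (5), (6), the norm bound on $A$, and the spectral bounds on $G$. They therefore apply to these updates, with $I/3\preceq G\preceq I$.

It remains to check the supposition on the multipliers, which are $y$ in $\mathsf E$ and $y+\omega r$ in $\mathsf S$. For Algorithm 1, the bound $CR$ follows from Lemma 2(i) and Steps 2–4 of Section 4.2. For Algorithm 2, it follows from Step 4 of Section 4.5, since $a$ is now an absolute constant. These bounds do not involve $\Lambda$, so induction over the blocks completes the proof. ∎

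## 5 Related Works

**Stepsize design of gradient descent.** Young [17] obtained the $\sqrt\kappa$ rate for unconstrained quadratics. Altschuler and Parrilo [1] obtained the silver rate, approximately $\kappa^{0.786}$, for smooth strongly convex functions. Bok and Altschuler [4] extended it to projected and proximal gradient descent. Ye and Liu [15] and Jeong and Hong [8] showed that the silver exponent is optimal for gradient descent with predetermined stepsizes. Theorem 1 reaches the exponent $1/2$ in the presence of a projection by using the dual variable, which gradient descent does not have.

**Stepsize design for saddle-point problems.** The question studied here comes from [19]. The closest technical work is that of Shugart and Altschuler [12]. They introduced negative, asymmetric stepsizes for gradient descent-ascent and obtained optimal rates on unconstrained bilinear and quadratic problems. The idea that opposite steps produce a second-order update is theirs. Lemma 1(ii) adds that this update can be made exact despite a conic projection. Wu, Zheng, Cai and Luo [13] accelerate the extragradient method by stepsizes, also on unconstrained biaffine problems. To our knowledge, no earlier stepsize-only rule attains the optimal rate on LP with inequality constraints.

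**Algorithms for LP.** The block $\mathsf S$ is a form of PDHG [5], and its proximal point interpretation is standard [6]. Changing the stepsize ratio is used for strongly convex problems in [5], and adaptively in the PDLP solver [2]. Optimal linear rates for LP were obtained by restarted averaging [3] and by restarted Halpern iteration [10].

**Proof techniques.** The potential in Lemma 2 resembles a heavy-ball energy. Comparing the last iterate with a moving average also appears in the analysis of subgradient methods [18]. The factor $a/k$ in Algorithm 2 is modeled on anchoring [9, 16]. Here it acts only on the dual variable, and the anchor is produced by the stepsizes without being stored.

## 6 Conclusion

The projected primal-dual method attains the optimal first-order complexity for LP once its two stepsizes are designed separately for the horizon. The inequality constraints change the condition number, but they do not change the square-root dependence on it. The same two blocks give an $\mathcal O(1/T)$ last-iterate rate for conic programs.

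We do not know whether separate but nonnegative stepsizes can attain these rates when $\beta>0$. We also do not know whether the factor $(L/\mu)^3$ in Theorem 2 can be removed without artificial variables. Finally, the constants would need substantial improvement, perhaps by numerical tuning as in [19], before the rules are useful at very small budgets.
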